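# A List Size Approach for Identifying Malicious Sensors with a Fast Moving Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many switching sequences of a moving target one sensor attack can fit. A moving target switches a plant with $n$ states among $l$ public modes in a secret order. An additive attack evades identification when it is a possible output of the sequence that was used. We consider an adversary who observes neither the sequence nor the outputs, and we first take the system to be noise free. For almost every family of modes and every window of $t\ge 2n$ samples, we determine exactly the largest number of sequences that a nonzero attack fits. This number is at most $(n+1)^2/4$, and no family of invertible, observable modes has a smaller one. For almost every family, the number is already polynomial in $n$ at $t=n+1$. Under uniform switching at every step, the best probability of evasion therefore falls from $1$ after $n$ samples to at most $(n+1)^{10}l^{-(n+1)}$ one sample later. In contrast, the number is exponential for observable modes that differ only in their sensors. In Gaussian systems, the same quantities give the probability of a missed attack in the limit of large attacks.

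## I. Introduction

The operator of a cyber-physical system can discard corrupted measurements only after finding out which sensors produce them. This is difficult when the adversary knows the plant, since a bias that imitates a trajectory looks like a change of state. Pasqualetti et al. [1] and Fawzi et al. [2] characterize the resulting limits for time invariant systems.

Previous work has used randomness to take this knowledge away. Weerakkody and Sinopoli [3] switch the system matrices among finitely many modes in a secret order. They recommend modes with disjoint spectra, each held for at least $2n$ steps, and show that a persistent attack is then identified with probability one. Griffioen et al. [4] keep this design within a broader treatment of moving targets. In related defenses, Miao et al. [5] code the sensor outputs, and Umsonst et al. [6] randomize the detector threshold.

The problem is also related to mode observability. Vidal et al. [7], Babaali and Egerstedt [8], and Elhamifar et al. [9] give rank tests for telling two switching sequences apart. Homomorphic sensing [10], [11] studies the recovery of a vector from its image under one of finitely many linear maps. There, under suitable conditions, $2n$ measurements suffice for all signals and $n+1$ suffice for generic signals.

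These results concern either two sequences at a time or a generic signal. An adversary, however, is free to choose the one signal that is consistent with as many sequences as possible. We call the number of these sequences the *list size*. To our knowledge it has not been studied for moving targets. It determines the probability of evasion, and so it lets us ask which moving target is best. One might expect it to be of order $l^n$, because the unknown state can absorb any $n$ samples. We show that it is typically much smaller. For the adversary of [3], who sees neither the modes nor the outputs, our results are the following.

- For $t\ge 2n$ noise free samples, we find the smallest list size among all families of invertible, observable modes. It is of order $n^2$, and almost every family attains it.
- For almost every family and all $t\ge n+1$, we bound the list size by a polynomial in $n$ alone. Under any switching law, evasion is then as unlikely as guessing the entire sequence, up to this factor.
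- We show that invertible, observable modes have exponential lists for $t\ge2n$ if they commute or differ by perturbations of bounded rank.
- We extend the evasion probabilities to Gaussian systems in the limit of large attacks.

Section II gives the model and recalls earlier results. Section III develops properties of generic families. Section IV contains the main results and the resulting design, and Section V treats noise. Section VI gives an example, and Section VII concludes. The longest proof is in the Appendix.

*Notation:* A word $w=w_0\cdots w_{t-1}$ has letters in $\{1,\dots,l\}$ and length $|w|=t$. Its factors are the words $w[j,k)=w_j\cdots w_{k-1}$. A word is constant if all its letters are equal. We write $u^r$ for $r$ copies of $u$ and $u^\infty$ for its infinite repetition. "Almost every" refers to Lebesgue measure. Throughout, $n\ge2$ and $l\ge2$.

## II. Problem Setup and Previous Results

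The test in [3] examines each sensor separately, so we fix one scalar sensor. After the effect of the known input is subtracted, the system is

$$x_{k+1}=A_{\sigma_k}x_k,\qquad y_k=c_{\sigma_k}x_k+d_k, \tag{1}$$

where $x_k\in\mathbb R^n$, $d_k$ is the attack, and $\sigma_k$ is the mode. We regard the family $\Gamma=\{(A_i,c_i)\}_{i=1}^l$ as a point of $\mathbb R^{l(n^2+n)}$.

The defender knows $\Gamma$, $\sigma$ and the outputs, but not $x_0$. The adversary knows $\Gamma$ and the law of $\sigma$, and chooses the attack independently of $\sigma$. By conditioning, it is enough to consider deterministic attacks.

Consider any window of $t$ consecutive samples, numbered from $0$. For a word $w$ of length $t$, let $\mathcal O_w$ be the matrix with rows

$$c_{w_k}A_{w_{k-1}}\cdots A_{w_0},\qquad 0\le k<t.$$

The stacked output is $y=\mathcal O_\sigma x_0+d$. Following [3], the attack is *unambiguously identifiable* if no initial state explains $y$. This happens exactly when $d\notin\operatorname{Im}\mathcal O_\sigma$ [3, Theorem 8].

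**Definition 1.** An attack $d\in\mathbb R^t$ *fits* $w$ if $d\in\operatorname{Im}\mathcal O_w$. The *list size* and the *evasion probability* are

$$L_t=\max_{d\ne0}\#\{w: |w|=t,\ d\text{ fits }w\},\qquad P_t=\max_{d\ne0}\Pr(d\text{ fits }\sigma).$$

Let $\pi_t=\max_w\Pr(\sigma=w)$ be the probability of guessing all the modes in the window. If every $c_i$ is nonzero, then

$$\pi_t\le P_t\le L_t\,\pi_t. \tag{2}$$

Under uniform IID switching, $P_t=L_t\,l^{-t}$.

### A. Previous Results on the Moving Target

Theorem 11 of [3] gives a rank test for whether an attack built for one word can fit a second word. The design in [3], [4] rules this out within a dwell interval. It uses invertible, observable modes with disjoint spectra, and holds each for $N\ge2n$ steps. A window that starts at a switching time then contains only $\lceil t/N\rceil$ random choices, so (2) gives

$$P_t\ge l^{-\lceil t/(2n)\rceil}. \tag{3}$$

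Faster switching lowers $\pi_t$, but it allows wrong guesses to succeed. The list size measures how much the adversary regains in this way.

## III. Generic Moving Targets

We will use the following *specialization principle*. Consider a homogeneous linear system whose coefficients are integer polynomials in the entries of $A_i$, $A_i^{-1}$ and $c_i$. Suppose it has only the zero solution for one family with entries in some field of characteristic zero. Then one of its maximal minors is a nonzero rational function of $\Gamma$. Hence it has only the zero solution for almost every real $\Gamma$. We may impose countably many such conditions at once.

**Lemma 2.** *The following hold for almost every $\Gamma$.*

1. *Every $A_i$ is invertible, and so is $\mathcal O_w$ whenever $|w|=n$.*
2. *Let $|w|=|w'|=2n$. If $[\mathcal O_w\ \ \mathcal O_{w'}]$ is singular, then $w$ and $w'$ agree in positions $r,\dots,r+n$ for some $0\le r<n$.*
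3. *A nonzero attack fits at most $n$ constant words of length $n+1$.*

*Proof.* Index the standard basis by $\mathbb Z_n$, and let $\alpha_{i,r}$ and $g_i$ be indeterminates. Let $A_i$ send basis vector $r$ to $\alpha_{i,r}$ times basis vector $r-1$. Let $c_i$ read coordinate $0$ with gain $g_i$. Row $k$ of $\mathcal O_w$ then has a single nonzero entry, in column $k \bmod n$, equal to

$$\gamma_k(w)=g_{w_k}\prod_{j<k}\alpha_{w_j,\,k-j}.$$

This gives part 1.

For part 2, the determinant is, up to sign,

$$\prod_{r=0}^{n-1}\big(\gamma_r(w)\gamma_{r+n}(w')-\gamma_{r+n}(w)\gamma_r(w')\big).$$

We have

$$\frac{\gamma_{r+n}(w)}{\gamma_r(w)}=\frac{g_{w_{r+n}}}{g_{w_r}}\prod_{j=r}^{r+n-1}\alpha_{w_j,\,r-j}.$$

The second indices are distinct modulo $n$, so this ratio determines $w_r,\dots,w_{r+n}$. The determinant is therefore nonzero if the words differ on each of the $n$ windows.

For part 3, let $(A_i,c_i)$ be observable with characteristic polynomial $(\zeta-i)^n$. For $w=i^{n+1}$, the image of $\mathcal O_w$ is the hyperplane orthogonal to the coefficient vector of that polynomial. Any $n+1$ of these vectors are independent, by the Vandermonde determinant. So for any $n+1$ constant words, the system $\mathcal O_wx_w=d$ in the unknowns $d$ and $(x_w)$ has only the zero solution. ∎

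### A. A Moving Target That Interpolates

To treat many words at once, we specialize to a family whose outputs are values of a polynomial. Evaluating a polynomial along orbits of an affine map is familiar from folded Reed–Solomon codes [12]. Here the map changes with the mode.

Fix field elements $z\neq0$, $s$ and $\beta_1,\dots,\beta_l$, and put $\phi_i(\zeta)=\beta_i+z\zeta$. For a word $u$ of length $m$, let

$$\phi_u(\zeta)=\phi_{u_0}\circ\cdots\circ\phi_{u_{m-1}}(\zeta)=\sum_{j<m}\beta_{u_j}z^j+z^m\zeta.$$

The states are the polynomials of degree at most $n$, modulo constants. They form a space of dimension $n$. Define

$$A_if=f\circ\phi_i,\qquad c_if=f(\phi_i(s))-f(s). \tag{4}$$

Under the word $w$, the initial state $f$ produces the outputs

$$f(p_{k+1})-f(p_k),\qquad\text{where } p_k=\phi_{w[0,k)}(s). \tag{5}$$

We first use this family to limit how far a single trajectory can branch without changing its output. For an integer $a\ge1$, define

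$$\kappa(a)=\sum_{i\ge0}\big(\lceil a/l^i\rceil-1\big).$$

**Lemma 3.** *The following holds for almost every $\Gamma$. Let $\mathcal P$ and $\mathcal F$ be nonempty sets, each consisting of words of one length. Suppose there is a state $x\ne0$ such that all words $uv$, with $u\in\mathcal P$ and $v\in\mathcal F$, give the same output along the trajectory that is at $x$ when $u$ ends. Then*

$$\kappa(|\mathcal P|)+\kappa(|\mathcal F|)\le n-1.$$

*Proof.* Equality of the outputs is a homogeneous linear system in $x$. Suppose the inequality fails. It suffices to find one family for which this system forces $x=0$.

Let $\mathcal F_k$ be the set of length $k$ prefixes of words in $\mathcal F$, and let $\mathcal P_k$ be the set of length $k$ suffixes of words in $\mathcal P$. If the words in $\mathcal F$ have length $h$, then $|\mathcal F_{h-i}|\ge\lceil|\mathcal F|/l^i\rceil$. The same holds for $\mathcal P$. Hence

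$$\sum_k(|\mathcal P_k|-1)+\sum_k(|\mathcal F_k|-1)\ge n. \tag{6}$$

Use (4) with $s=0$ and with $z,\beta_1,\dots,\beta_l$ real, algebraically independent and close to $1$. Let the state $x$ be the polynomial $f$. By (5), the next $k$ outputs sum to $f(\phi_v(0))-f(0)$, where $v\in\mathcal F_k$. The preceding $k$ outputs sum to $f(0)-f(\phi_u^{-1}(0))$, where $u\in\mathcal P_k$.

Thus $f$ takes a single value on the $|\mathcal F_k|$ distinct points $\phi_v(0)$, which lie within $1/3$ of $k$. It also takes a single value on the $|\mathcal P_k|$ distinct points $\phi_u^{-1}(0)=-z^{-k}\phi_u(0)$, which lie within $1/3$ of $-k$. These groups of points occupy disjoint intervals. By Rolle's theorem and (6), $f'$ has at least $n$ distinct zeros. So $f$ is constant, which is the zero state. ∎

## IV. Optimal Design for Deterministic Identification

We now determine the best list size. Define

$$\Lambda(n,l)=\max\{ab:\ a,b\ge1,\ \kappa(a)+\kappa(b)\le n-1\}.$$

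Since $\kappa(a)\ge a-1$, with equality for $a\le l$, we have

$$\Lambda(n,l)\le\lfloor(n+1)^2/4\rfloor,$$

with equality when $2l\ge n+1$. For fixed $l$ we have $\kappa(a)=al/(l-1)+O(\log a)$, so $\Lambda(n,l)\sim(1-1/l)^2n^2/4$ as $n\to\infty$.

**Theorem 4.** *Let $t\ge2n$. If every $A_i$ is invertible and some mode is observable, then $L_t\ge\Lambda(n,l)$. For almost every $\Gamma$, $L_t=\Lambda(n,l)$.*

*Proof.* We begin with the lower bound. Let $a,b$ attain $\Lambda(n,l)$, and let mode $1$ be observable. Let $\mathcal F$ consist of the first $b$ words of length $h=\lceil\log_lb\rceil$ in lexicographic order. Then $|\mathcal F_{h-i}|=\lceil b/l^i\rceil$ and $h\le\kappa(b)$. Construct $\mathcal P$ from $a$ in the same way, with length $h'$, and reverse its words. Consider the $ab$ words

$$u\,1^{t-h-h'}\,v,\qquad u\in\mathcal P,\ v\in\mathcal F. \tag{7}$$

Their common middle part has length at least $t-(n-1)>n$.

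Let $x$ be the state at the start of the middle part. The $k$th output after the middle part is a linear function of $x$ that depends only on the first $k$ letters of $v$. Making it independent of $v$ takes $|\mathcal F_k|-1$ equations. Running the dynamics backward, the $k$th output before the middle part likewise takes $|\mathcal P_k|-1$ equations. In total there are $\kappa(a)+\kappa(b)\le n-1$ equations, so there is a solution $x\ne0$. Its output fits all the words (7). It is nonzero on the middle part because mode $1$ is observable.

For the upper bound, let $\Gamma$ satisfy Lemmas 2 and 3, and let $W$ be the set of words fitted by some $d\ne0$. Each $w\in W$ has a unique trajectory with output $d$, and this trajectory never vanishes.

Take $w,w'\in W$. Lemma 2(2), applied to their first $2n$ letters, shows that they agree in positions $r,\dots,r+n$ for some $r<n$. By Lemma 2(1), their trajectories coincide at time $r$, and hence at time $n$. So all the trajectories pass through one state $x\ne0$ at time $n$.

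Let $\mathcal P=\{w[0,n):w\in W\}$ and $\mathcal F=\{w[n,t):w\in W\}$. The trajectory through $x$ gives the output $d$ for every word $uv$ with $u\in\mathcal P$ and $v\in\mathcal F$. Lemma 3 now gives $|W|\le|\mathcal P||\mathcal F|\le\Lambda(n,l)$. ∎

Against a generic family, then, the best attack covers several possible beginnings and several possible endings, and guesses everything in between. The construction also identifies the best switching law.

**Corollary 5.** *For almost every $\Gamma$ and every $t\ge2n$, the minimum of $P_t$ over all switching laws is $\Lambda(n,l)\,l^{-t}$. Uniform IID switching attains it.*

*Proof.* Uniform switching gives this value by Theorem 4. For any other law, identify the alphabet with $\mathbb Z_l$ and translate the set (7) by an element of $\mathbb Z_l^t$. This preserves the numbers $|\mathcal P_k|$ and $|\mathcal F_k|$, and the middle part remains observable by Lemma 2(1). So each translate is fitted by a single nonzero attack. The average probability of a translate is $\Lambda(n,l)\,l^{-t}$. ∎

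We next consider shorter windows. By Lemma 2(1), every attack fits every word when $t\le n$. At $t=n+1$ the defender has just one parity check, and any two words are fitted by a common nonzero attack. The pairwise argument above is therefore unavailable. Nevertheless, the list has already become small.

**Theorem 6.** *For almost every $\Gamma$, $L_{n+1}\le(n+1)^{10}$.*

*Proof.* See the Appendix. ∎

**Corollary 7.** *For almost every $\Gamma$, every switching law and every $t\ge n+1$, we have $L_t\le(n+1)^{11}$ and*

$$\pi_t\le P_t\le(n+1)^{11}\pi_t.$$

*Under uniform IID switching, $P_n=1$ and $P_{n+1}\le(n+1)^{10}\,l^{-(n+1)}$.*

*Proof.* If $d\ne0$ fits some word, then its first $n$ entries are not all zero, by Lemma 2(1). So the words that it fits have at most $(n+1)^{10}$ distinct prefixes of length $n+1$. Each prefix determines a nonzero state at time $n+1$. By Lemma 3 with $|\mathcal P|=1$, it has at most $n$ continuations. The claims now follow from (2) and Theorem 6. ∎

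No attack can be exposed during the first $n$ samples. Yet the modes drawn during that time count almost in full as soon as one more sample arrives. The next result shows that this property fails for some natural designs. Its first part hides the attack in the kernel of the perturbation, an idea known from static moving targets in power grids [13].

**Theorem 8.** *Let $A_1,A_2$ be invertible and let $(A_1,c_1)$ be observable.*

1. *If $\begin{bmatrix}A_1-A_2\\c_1-c_2\end{bmatrix}$ has rank at most $\rho$, where $\rho\ge1$, then $L_t\ge2^{\lfloor(n-1)/\rho\rfloor}$ for $t\ge n$. In particular, $L_t\ge2^{n-1}$ if $A_1=A_2$.*
2. *If $A_1A_2=A_2A_1$, then $L_t\ge2^{\lfloor(n-1)/2\rfloor}$ for $t\ge2n$.*

*Proof.* For part 1, let $q=\lfloor(n-1)/\rho\rfloor$. Choose $x\ne0$ such that $x,A_1x,\dots,A_1^{q-1}x$ lie in the kernel of the displayed matrix. This takes at most $n-1$ equations. Starting from $x$, all words in $\{1,2\}^q1^{t-q}$ give the same output as $1^t$, and that output is nonzero.

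For part 2, let $q=\lfloor(n-1)/2\rfloor$ and consider the words in $\{12,21\}^q1^{t-2q}$. The state after each pair of letters does not depend on the choices made. Equalizing the outputs therefore takes two equations on $x_0$ per pair. A nonzero solution exists, and its output is nonzero on the final run of mode $1$. ∎

These results suggest the following design.

**Design Recommendations**

1. Draw the entries of all the $A_i$ and $c_i$ from a joint density. The density may be concentrated near a nominal plant, and two modes suffice.
2. Switch uniformly and independently at every step if the plant allows it. Otherwise, make $\pi_t$ as small as its inertia permits.
3. Test each sensor on a window of at least $n+1$ samples.

**Remark 9.** Suppose that the plant has several sensors drawn in this way, and that $q$ of them carry a nonzero attack in the window. With probability at least $1-qP_t$, the test rejects exactly those $q$ sensors. Any one remaining sensor then determines the state.

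## V. Identification in Stochastic Systems

In this section, we add IID zero mean Gaussian process and sensor noise to (1). The noises are independent of each other, of $\sigma$ and of the attack, and the sensor noise has positive variance. Given $\sigma=w$,

$$y=\mathcal O_wx_0+d+\eta,\qquad \eta\sim\mathcal N(0,\Sigma_w),\quad\Sigma_w>0.$$

Define

$$\lambda_w(y)=\min_x\,(y-\mathcal O_wx)^T\Sigma_w^{-1}(y-\mathcal O_wx).$$

The defender rejects the sensor when $\lambda_\sigma(y)$ exceeds the $1-\alpha$ quantile of the $\chi^2$ distribution with $t-n$ degrees of freedom, where $0<\alpha<1$.

**Theorem 10.** *For almost every $\Gamma$, every switching law and every $t\ge n+1$, this test has false alarm probability $\alpha$, and*

$$\lim_{M\to\infty}\ \sup_{\|d\|\ge M}\Pr(\text{the sensor is accepted})=(1-\alpha)P_t.$$

*Proof.* By Lemma 2(1), every $\mathcal O_w$ has rank $n$. Given $\sigma=w$, the statistic does not depend on $x_0$. It is noncentral $\chi^2$ with $t-n$ degrees of freedom and noncentrality $\lambda_w(d)$. The probability of acceptance equals $1-\alpha$ when $\lambda_w(d)=0$, and it decreases to $0$ as $\lambda_w(d)$ grows. This gives the false alarm probability. Scaling an attack that attains $P_t$ gives the lower bound on the limit.

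For the upper bound, let $W$ be a set of words that no single nonzero attack fits. Then $\max_{w\in W}\lambda_w(d)$ has a positive minimum on the unit sphere. There are finitely many such sets. Hence there is $\theta>0$ such that, for every $d\neq0$, the words with $\lambda_w(d)<\theta\|d\|^2$ are all fitted by one nonzero attack. These words have total probability at most $P_t$. For all other words, the probability of acceptance tends to $0$ uniformly as $\|d\|\to\infty$. ∎

**Remark 11.** Like the detection result in [3, Theorem 15], Theorem 10 concerns large attacks. We do not estimate $\theta$. It may be very small when the modes are close together or $t$ is close to $n$.

## VI. Numerical Example

We evaluate the formulas at $n=15$ and $l=7$, the dimensions used in [3], for a family without structural zeros. Here $\kappa(7)=6$, $\kappa(8)=8$ and $\Lambda(15,7)=56$. Take $t=30$, which is one dwell interval of that design.

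| Design | Evasion probability | Source |
|---|---|---|
| One mode held for $30$ steps | at least $1/7$ | (3) |
| Only the sensor switches, uniformly at every step | at least $16384\cdot7^{-30}$ | Theorem 8 |
| Generic modes, switched uniformly at every step | exactly $56\cdot7^{-30}\approx2.5\times10^{-24}$ | Theorem 4 |

To illustrate Theorem 6, take $n=127$ and two modes under uniform switching. For a generic family, every attack survives $127$ samples, and a nonzero attack survives $128$ samples with probability at most $2^{-58}$. If the two modes are invertible, observable and differ only in the sensor, some nonzero attack survives $128$ samples with probability at least $1/4$.

## VII. Conclusion

We counted the switching sequences that one sensor attack can fit. For almost every moving target, the count is polynomial in $n$ from sample $n+1$ on. From sample $2n$ on, it equals the minimum over all invertible, observable families. We do not expect the exponents in Theorem 6 and Corollary 7 to be sharp, and the exact list size for $n<t<2n$ remains open. Future work also includes families with prescribed zero patterns, which our generic statements do not cover, and noise margins for attacks of finite size.

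## Appendix: Proof of Theorem 6

We work in the family (4), with $s$ as a variable. An attack that fits many words can be chosen to have low degree in $s$. We show that each word it fits can be recovered from a few integers and at most two roots of polynomials built from the attack. Bounding subspace incidences by counting the roots of one low degree polynomial is the approach of Guruswami and Kopparty [14]. The difficulty here is that a factor of a word may occur several times, and the contributions of its occurrences may cancel.

A word $w$ has *period* $m$ if $w_i=w_{i+m}$ whenever both letters exist. A nonempty word is *primitive* if it is not a power of a shorter word. We use three standard facts [15], [16].

- **(W1)** Every nonempty word is a power of a unique primitive word, its *root*. We have $u^\infty=v^\infty$ exactly when $u$ and $v$ have the same root.
- **(W2)** A primitive word $u$ occurs in $u^\infty$ only at positions divisible by $|u|$. Its cyclic rotations are primitive.
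- **(W3)** A word with periods $m$ and $m'$ and length at least $m+m'-1$ has period $\gcd(m,m')$.

### A. Reduction to an Attack of Low Degree

Put $t=n+1$. Let $z,\beta_1,\dots,\beta_l,s$ be indeterminates, let $K=\mathbb Q(z,\beta_1,\dots,\beta_l)$, and consider (4) over $K(s)$. For each word of length $t$, the points $p_0,\dots,p_t$ in (5) are distinct, since the coefficient of $s$ in $p_k$ is $z^k$. So every $\mathcal O_w$ is injective.

Let $W$ be a set of nonconstant words of length $t$, all fitted by one nonzero $d\in K(s)^t$. We will show that

$$|W|\le t^8(t-1)^2. \tag{8}$$

For any larger set of nonconstant words, the system $\mathcal O_wx_w=d$ then has only the zero solution. By specialization, (8) holds for almost every real family. Lemma 2(3) adds at most $t-1$ constant words, so the total is at most $t^{10}$, as required.

Let $e_k=d_0+\dots+d_{k-1}$ for $0\le k\le t$, so that $e_0=0$. By (5), $d$ fits $w$ exactly when some polynomial of degree at most $t-1$ takes the value $e_k$ at $p_k$ for every $k$. By Lagrange interpolation, this is equivalent to

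$$\sum_{k=0}^t\frac{e_k}{\prod_{j\ne k}(p_k-p_j)}=0. \tag{9}$$

Multiply (9) by the Vandermonde determinant of $p_0,\dots,p_t$. Its coefficients become polynomials in $s$ of degree at most $\binom t2$. The equations for $w\in W$, in the unknowns $e_1,\dots,e_t$, have rank at most $t-1$. By Cramer's rule, they have a nonzero solution with

$$e_k\in K[s],\qquad\deg e_k\le D:=(t-1)\binom t2.$$

We fix this solution $e$. It is the same for all $w\in W$. Below, equality of two labels $e_j$ and $e_k$ means equality as polynomials.

### B. Witnesses

For a nonempty word $u$, let $\xi_u\in K$ be the fixed point of $\phi_u$. As a power series in $z$,

$$\xi_u=\sum_{i\ge0}\beta_{(u^\infty)_i}z^i.$$

By (W1), $\xi_u=\xi_v$ exactly when $u$ and $v$ have the same root. For $j<k$,

$$p_k-p_j=(z^k-z^j)\big(s-\xi_{w[j,k)}\big). \tag{10}$$

Let $u$ be primitive of length $m$. A *$u$-chain* of $w$ is a maximal progression $C=\{a,a+m,\dots,a+rm\}$ with $r\ge1$ and $w[a,a+rm)=u^r$. By (10), two distinct points $p_j,p_k$ coincide at $s=\xi_u$ exactly when $j$ and $k$ lie in the same $u$-chain.

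A chain is *active* if the labels on it are not all equal. We call $u$ a *witness* for $w$ if exactly one $u$-chain of $w$ is active.

**Lemma 12.** *Fix a progression $C$. At most $D$ primitive words are a witness, with active chain $C$, for some $w\in W$.*

*Proof.* Let $w\in W$, let $u$ be primitive, and put $\epsilon=s-\xi_u$. We expand (9) as a Laurent series in $\epsilon$. A term whose index lies in no $u$-chain has no pole.

Let $B$ be a $u$-chain with first element $a$ and $r+1$ elements. Put $p^*=\phi_{w[0,a)}(\xi_u)$. Then $p_k=p^*+z^k\epsilon$ for $k\in B$. No other point equals $p^*$ at $\epsilon=0$, so we can write

$$\prod_{j\notin B}(p^*+\zeta-p_j)^{-1}=\sum_{\nu\ge0}\rho_\nu(\epsilon)\zeta^\nu,\qquad\rho_\nu\in K[[\epsilon]].$$

The terms of (9) indexed by $B$ then sum to

$$\sum_{\nu\ge0}\rho_\nu(\epsilon)\,\epsilon^{\nu-r}G_{B,\nu}(s),\qquad G_{B,\nu}=\sum_{k\in B}\frac{e_k\,z^{k\nu}}{\prod_{j\in B\setminus\{k\}}(z^k-z^j)}. \tag{11}$$

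Each $G_{B,\nu}$ has degree at most $D$ in $s$, and it depends only on $e$, $B$ and $\nu$.

The polynomials $G_{B,0},\dots,G_{B,r-1}$ are all zero exactly when $B$ is inactive. Indeed, they are $r$ independent linear forms in the $r+1$ labels, by the Vandermonde determinant. They vanish on equal labels, because the divided difference of order $r$ of $\zeta^\nu$ is zero for $\nu<r$. In particular, an inactive chain contributes no pole.

Now suppose that $C$ is the only active $u$-chain, and take $B=C$. Let $\nu<r$ be the least index with $G_{C,\nu}\ne0$. This index depends only on $e$ and $C$. The coefficient of $\epsilon^{\nu-r}$ in (9) must vanish, so

$$\rho_\nu(0)\,G_{C,\nu}(\xi_u)=0. \tag{12}$$

We claim that $\rho_\nu(0)\ne0$. For $j\notin C$, let $\delta_j\ne0$ be the value of $p_j-p^*$ at $\epsilon=0$. There is at least one such $j$, because $w$ is not constant. Up to a nonzero factor, $\rho_\nu(0)$ equals

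$$h_\nu(\delta_j^{-1}:j\notin C),$$

where $h_\nu$ is the sum of all monomials of degree $\nu$.

At $\epsilon=0$, the coefficients of the power series $p_j$ in $z$ are the $\beta_i$ listed along the infinite word $w[0,j)u^\infty$. Let $\mu$ be the largest order in $z$ among the $\delta_j$, and let $J$ be the set of indices that attain it. Let $i^*$ be the letter of $w[0,a)u^\infty$ at position $\mu$. For $j\in J$, the leading coefficient of $\delta_j$ is $\beta_{i_j}-\beta_{i^*}$ for some letter $i_j\ne i^*$. Hence the coefficient of $z^{-\nu\mu}$ in $h_\nu(\delta_j^{-1}:j\notin C)$ is

$$h_\nu\big((\beta_{i_j}-\beta_{i^*})^{-1}:j\in J\big).$$

This rational function is positive when $\beta_{i^*}=0$ and all other $\beta_i=1$. So it is nonzero, which proves the claim.

By (12), $\xi_u$ is a root of the fixed nonzero polynomial $G_{C,\nu}$. Distinct primitive words have distinct $\xi_u$, and the lemma follows. ∎

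### C. Existence of Witnesses

There are at most $t^2$ progressions in $\{0,\dots,t\}$ that begin at $0$, and at most $t^2$ that end at $t$.

Suppose first that $e_t\ne0$. By (W2), the root of any $w\in W$ has a single chain. This chain contains $0$ and $t$, so it is active. Lemma 12 gives $|W|\le t^2D$, which implies (8).

From now on, assume $e_0=e_t=0$. Let $j$ and $k$ be the first and last indices with a nonzero label. They satisfy $1\le j\le k<t$ and do not depend on $w$. Put

$$X=w[0,k),\qquad Y=w[j,t).$$

**Lemma 13.** *Every $w\in W$ satisfies at least one of the following.*

- **(A)** *$X$ is a prefix of a power of a witness whose active chain begins at $0$.*
- **(B)** *$X$ is not primitive, and $w[1,k)$ is a witness whose active chain begins at $1$.*
- **(A′)** *$Y$ is a suffix of a power of a witness whose active chain ends at $t$.*
- **(B′)** *$Y$ is not primitive, and $w[j,t-1)$ is a witness whose active chain ends at $t-1$.*

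*Proof.* Suppose that all four fail. The argument uses only the letters and the labels, so it is symmetric under reversing both.

*Step 1: $X\ne Y$.* Otherwise $w$ has period $j$, so it is a prefix of $u^\infty$, where $u$ is the root of $w[0,j)$. By (W2), there is only one $u$-chain. It contains $0$ and $j$, so it is active, and (A) holds.

*Step 2: the roots of $X$ and $Y$ recur.* Let $u$ be the root of $X$, and let $m=|u|$. The $u$-chain through $0$ contains $k$, so it is active. Since (A) fails, another $u$-chain contains indices $a$ and $a+m$ with $e_a\ne e_{a+m}$.

All labels beyond $k$ vanish, so $a\le k$. Since $a$ is not in the first chain, $m\nmid a$, and in particular $a<k$. By (W2), this occurrence of $u$ does not lie inside $X$, so $a+m>k$. Hence $e_a\ne0$, and

$$j\le a<k<a+m\le t,\qquad m\nmid a. \tag{13}$$

It follows that $m\ge2$ and that $u$ is a factor of $Y$. By (W2), $w$ does not have period $m$.

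Also $k\le t-2$. Otherwise $a=k-m+1$, so $u$ occurs at both $a-1$ and $a$. Then $u$ would be constant, which is impossible for a primitive word with $m\geq2$.

By symmetry, the root $v$ of $Y$ is a factor of $X$, and $j\ge2$.

*Step 3: we may assume that $X$ is not primitive and $|Y|\le k$.* If both $X$ and $Y$ were primitive, each would be a factor of the other, contradicting Step 1. If exactly one is primitive, it is a factor of the other and hence no longer. So one of the two words is not primitive and is at least as long as the other. By symmetry, take it to be $X$. Then $2\le m\le k/2$.

*Step 4: $X'=w[1,k)$ occurs at position $j$ or $j+1$.* We first note that

$$\text{every period }m'\le k/2\text{ of }X'\text{ is a multiple of }m. \tag{14}$$

Indeed, $|X'|=k-1\ge m+m'-1$, so $X'$ has period $\gcd(m,m')$ by (W3). Since $X'$ contains the primitive word $u$, this divisor of $m$ equals $m$.

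Since $m\nmid k-1$, (14) shows that $X'$ is primitive. We have $e_1=0\ne e_k$, so the $X'$-chain through $1$ and $k$ is active. It begins at $1$, because $k\ge4$.

Since (B) fails, $X'$ also occurs at some position $i\ne1$ with $e_i\ne e_{i+k-1}$. We cannot have $i=0$, because $X$ is not constant. So $i+k-1>k$, which gives $e_i\ne0$ and $i\ge j$. Thus $X'$ is a factor of $Y$. Since $|Y|\le k$, we have $i\in\{j,j+1\}$.

*Step 5: $Y$ has period $m$.* If $Y$ is primitive, it is a factor of $X$, and the claim follows. Otherwise $|v|\le k/2$ is a period of $X'$, so $m$ divides $|v|$ by (14). The factor $X'$ of $Y$ contains a cyclic rotation of $v$. That rotation is primitive and has period $m$, so $|v|=m$.

*Step 6: the contradiction.* Suppose $i=j+1$. Then $X$ and $Y$ both have length $k$ and period $m<k$, and they agree after their first letters. So $X=Y$, contradicting Step 1.

Suppose instead that $i=j$. Then $Y$ begins with $X'$ and has period $m$, so the word $w_0Y$ is a prefix of $u^\infty$. By (13), $u$ occurs in this word at position $a-j+1\ge1$. By (W2), $a-j+1\ge m$, and therefore $k-j\ge m$. Thus $X$ and $Y$ both have period $m$, and they overlap in at least $m$ letters. So $w$ has period $m$, contradicting Step 2. ∎

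### D. Counting the Words

We count the words that satisfy (A) or (B), beginning with their prefixes $X$.

In case (A), $X$ is determined by the witness. Lemma 12 leaves at most $t^2D$ possibilities.

In case (B), the active chain begins at $1$ and has step $k-1$, so there are at most $t$ possible chains. This leaves at most $tD$ possibilities for $w[1,k)$. Since $X$ is not primitive, $w_0$ is one of the letters of $w[1,k)$. So there are again at most $t^2D$ possibilities for $X$.

Now fix $X$, and let $v$ be the root of the remaining factor $w[k,t)$. The $v$-chain through $k$ and $t$ is active. If $v$ is a witness, Lemma 12 leaves at most $t^2D$ possibilities for it.

Otherwise there is a second active $v$-chain. Since all labels beyond $k$ vanish, $v$ then occurs at some position $a<k$. The relations

$$w_{k+i}=w_{a+i},\qquad0\le i<|v|,$$

determine $v$ letter by letter from $X$, $a$ and $|v|$. This gives at most $t^2$ further possibilities. In either case, $X$ and $v$ determine $w$.

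Hence at most $2t^2D\cdot t^2(D+1)$ words satisfy (A) or (B). The mirrored argument gives the same bound for (A′) or (B′). Since $D=t(t-1)^2/2$ and $D+1\le t^3/2$,

$$|W|\le4t^4D(D+1)\le t^8(t-1)^2.$$

This is (8), and Theorem 6 follows. ∎
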